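# DETERMINING SETS OF PARAMETERS FOR MOSCO EPI/HYPO-CONVERGENCE: MOREAU–YOSIDA APPROXIMATES AND AUGMENTED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Azé and Wets proved that closed proper convex-concave functions on suitably normed reflexive spaces Mosco epi/hypo-converge if and only if their Moreau–Yosida approximates $L^n_{\lambda,\mu}$ converge pointwise to those of the limit for all $\lambda,\mu>0$. They asked whether $\lambda=\mu$ is enough. We show that it is not, whereas two suitable pairs $(\lambda,\mu)$ are. In infinite-dimensional Hilbert spaces we find all the sets of parameters which suffice. A set fails exactly when it lies in a horizontal line, a vertical line, or the graph of an increasing homeomorphism $\varphi$ between open intervals such that $1/\varphi$ and $1/\varphi^{-1}$ are convex. A relatively compact set of parameters fails in some pair of admissible reflexive spaces exactly when it lies in such a line or in the graph of a $C^{1,1}$ function on $\mathbf R$ with positive derivative.

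## 1. INTRODUCTION

Epi/hypo-convergence was introduced by H. Attouch and R. Wets [3] in order to pass to the limit in saddle point problems. Let $F$ be a closed proper convex function on $X\times Y$, where $X$ and $Y$ are reflexive and normed as in (2.1) below. Its Lagrangian and its augmented Lagrangians are

$$L(x,y^*)=\inf_{y}\{F(x,y)-\langle y^*\mid y\rangle\},\qquad L_r(x,y^*)=\inf_{y}\Big\{F(x,y)+\frac r2\|y\|^2-\langle y^*\mid y\rangle\Big\},\tag{1.1}$$

and the Moreau–Yosida approximates of $L$ are

$$L_{\lambda,\mu}(x,y^*)=\inf_{\xi\in X}\sup_{\eta\in Y^*}\Big\{L(\xi,\eta)+\frac1{2\lambda}\|x-\xi\|^2-\frac1{2\mu}\|y^*-\eta\|^2\Big\}.\tag{1.2}$$

H. Attouch, D. Azé and R. Wets [2, Theorems 4.2 and 5.2] gave two characterizations of the Mosco epi/hypo-convergence of $L^n$ to $L$. One is the Mosco convergence of $L^n_r(\cdot,y^*)$ to $L_r(\cdot,y^*)$ for all $y^*$ and *all* $r>0$. The other is the pointwise convergence of $L^n_{\lambda,\mu}$ to $L_{\lambda,\mu}$ for *all* $(\lambda,\mu)$ in $\Omega=(0,\infty)^2$.

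We call $S\subset\Omega$ *determining* for $(X,Y)$ if the second characterization remains true with $S$ in place of $\Omega$. It is observed in [2] that the hyperbola $\lambda\mu=1$ is determining in Hilbert spaces, and the case of the diagonal is left open [2, (5.12)]. Our purpose is to describe the determining sets. The results are as follows.

- Two points with $(\lambda-\lambda')(\mu-\mu')<0$ always form a determining set, and a one-sided inequality at each of them suffices (Theorem 3.3). Hence two values of $r$ suffice for augmented Lagrangians (Corollary 3.4).
- In infinite-dimensional Hilbert spaces, an arbitrary set $S$ fails to be determining if and only if it lies in a horizontal line, a vertical line, or an increasing curve $\mu=\varphi(\lambda)$ with $1/\varphi$ and $1/\varphi^{-1}$ convex. Such sets, among them the diagonal, fail in every pair of infinite-dimensional spaces (Theorem 6.1 a).
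- A relatively compact subset of $\Omega$ is determining for all pairs of spaces if and only if it lies in no such line and in no graph of a $C^{1,1}$ function on $\mathbf R$ with positive derivative (Theorem 6.1 b).
- Every relatively compact increasing curve has a critical exponent, computed from $\varphi''/\varphi'$. For $X=Y^*=\ell^p$, $2\le p<\infty$, the curve is determining when $p$ is below this exponent and is not when $p$ is above it (Theorem 6.1 c).

For functions of one variable, the characterization of Mosco convergence by Moreau–Yosida approximates is in Attouch [1, Theorem 3.26]. See D. Azé [4] for other inf-convolution approximations, and M. Bačák, M. Montag and G. Steidl [6] for Hadamard spaces. The convergence theory of Lagrangians has been carried to slice convergence by A. Bagh [7], and to nonconvex finite-dimensional problems by J. Deride and J. Royset [10]. The diagonal approximate is the "saddle envelope" of [12].

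The closest results that we know on the choice of parameters concern linear operators. R. Chill and A.F.M. ter Elst [9, Section 3] show that weak convergence of resolvents at all parameters implies strong convergence for positive self-adjoint operators. They also show that this fails for sectorial operators and, following T. Eisner and A. Serény [11], for a single real parameter. These examples are linear relatives of our negative answer on the diagonal. We know of no earlier classification of the sets $S$.

The positive results all come from one inequality between two approximates (Proposition 3.1). The counterexamples are constructed in Section 4, and Section 5 proves the converse statements.

## 2. CONVEX-CONCAVE FUNCTIONS AND THEIR MOREAU–YOSIDA APPROXIMATES

### 2.1. The spaces

All spaces are real. As in [2], we assume throughout that

$$\begin{gathered}X,\ X^*,\ Y,\ Y^*\text{ are reflexive and strictly convex, and in each of them}\\ \text{weak convergence with convergence of the norms implies strong convergence.}\end{gathered}\tag{2.1}$$

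Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, qualify. The letter $H$ denotes the duality map of any of the four spaces, that is, the derivative of $\frac12\|\cdot\|^2$. It is a homeomorphism onto the dual for the norm topologies, and $H(Hw)=w$. We use the Bregman distance [8] of the squared norm,

$$B(w,w')=\|w\|^2-2\langle Hw'\mid w\rangle+\|w'\|^2\ \ge\ (\|w\|-\|w'\|)^2.\tag{2.2}$$

In a Hilbert space $B(w,w')=\|w-w'\|^2$. The next fact is standard.

**Lemma 2.1.** *Let $w_n\to w$ strongly. If $B(w_n',w_n)\to0$ or $B(w_n,w_n')\to0$, then $w_n'\to w$ strongly.*

*Proof.* In the first case $\|w_n'\|\to\|w\|$ by (2.2), and then $\langle Hw\mid w_n'\rangle\to\|w\|^2$. By strict convexity, $w$ is the only weak cluster point of $(w'_n)$, and (2.1) gives strong convergence. The second case reduces to the first because $B(w_n,w_n')=B(Hw_n',Hw_n)$. ∎

### 2.2. The approximates

The functions $F,F^n$ are always closed, proper and convex on $X\times Y$. They are the convex parents of closed proper convex-concave functions $L,L^n$, in the sense of R.T. Rockafellar [13]. A point of $\Omega$ is written $s=(\lambda_s,\mu_s)$, and $L_s$ stands for $L_{\lambda_s,\mu_s}$.

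We recall from [2, (4.4), (4.5) and Theorem 5.1] that $L_{\lambda,\mu}$ is a finite convex-concave function of class $C^1$, and that

$$L_{\lambda,\mu}(x,y^*)=\min_{\xi,\,y}\Big\{F(\xi,y)+\frac1{2\lambda}\|x-\xi\|^2+\frac\mu2\|y\|^2-\langle y^*\mid y\rangle\Big\}.\tag{2.3}$$

Moreover, for $(u,v)\in X^*\times Y$,

$$DL_{\lambda,\mu}(x,y^*)=(u,-v)\iff(u,\ y^*-\mu Hv)\in\partial F(x-\lambda Hu,\ v).\tag{2.4}$$

In that case $(x-\lambda Hu,v)$ is the minimizer in (2.3), so

$$L_{\lambda,\mu}(x,y^*)=F(x-\lambda Hu,v)+\frac\lambda2\|u\|^2+\frac\mu2\|v\|^2-\langle y^*\mid v\rangle.\tag{2.5}$$

### 2.3. Convergence

Mosco convergence $F^n\xrightarrow{M}F$ means that $\liminf F^n(w_n)\ge F(w)$ whenever $w_n\to w$ weakly, and that every $w$ is the strong limit of a sequence with $\limsup F^n(w_n)\le F(w)$. It is equivalent to the extended Mosco epi/hypo-convergence $L^n\xrightarrow{M-e/h}L$ ([5], [2, Theorem 2.4]). We use the latter notion only through this equivalence, which the reader may take as its definition.

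**Theorem 2.2.**

*(a) ([1, Theorem 3.66].) Suppose that every $(w,w^*)\in\partial F$ is the strong limit of a sequence $(w_n,w_n^*)\in\partial F^n$ with $F^n(w_n)\to F(w)$. Then $F^n\xrightarrow{M}F$.*

*(b) ([2, Theorem 5.2].) If $L^n\xrightarrow{M-e/h}L$, then $L^n_s\to L_s$ pointwise for every $s\in\Omega$.*

**Definition 2.3.** *A set $S\subset\Omega$ is determining for $(X,Y)$ if, for all $L^n$ and $L$, the pointwise convergence $L^n_s\to L_s$ for every $s\in S$ implies $L^n\xrightarrow{M-e/h}L$.*

A superset of a determining set is determining. "Relatively compact" always means relatively compact in the open quadrant $\Omega$.

## 3. COMPARISON OF TWO APPROXIMATES. CONVERGENCE OF AUGMENTED LAGRANGIANS

Fix an element of the graph of $\partial F$, say

$$(\bar u,\bar\eta)\in\partial F(\bar\xi,\bar v).\tag{3.1}$$

For $s\in\Omega$ put $z_s=(x_s,y_s^*)=(\bar\xi+\lambda_sH\bar u,\ \bar\eta+\mu_sH\bar v)$. By (2.4) and (2.5), $DL_s(z_s)=(\bar u,-\bar v)$ and

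$$L_s(z_s)=F(\bar\xi,\bar v)-\langle\bar\eta\mid\bar v\rangle+\frac{\lambda_s}2\|\bar u\|^2-\frac{\mu_s}2\|\bar v\|^2.\tag{3.2}$$

We evaluate $L^n_s$ at the same points and define

$$\varepsilon^n_s=L^n_s(z_s)-L_s(z_s),\qquad(u^n_s,-v^n_s)=DL^n_s(z_s).$$

**Proposition 3.1.** *For all $s,t\in\Omega$ and all $n$,*

$$\begin{aligned}2(\varepsilon^n_t-\varepsilon^n_s)\ \ge\ &\lambda_tB(u^n_s,u^n_t)+\mu_sB(v^n_t,v^n_s)\\&-(\lambda_t-\lambda_s)B(u^n_s,\bar u)+(\mu_t-\mu_s)B(v^n_t,\bar v).\end{aligned}\tag{3.3}$$

*Proof.* Omit the index $n$ on $u,v$, and put $\xi_s=x_s-\lambda_sHu_s$. By (2.4),

$$F^n(\xi_t,v_t)-F^n(\xi_s,v_s)\ge\langle u_s\mid\xi_t-\xi_s\rangle+\langle y_s^*-\mu_sHv_s\mid v_t-v_s\rangle.$$

We have $\xi_t-\xi_s=(\lambda_t-\lambda_s)H\bar u-\lambda_tHu_t+\lambda_sHu_s$ and $y^*_t-y^*_s=(\mu_t-\mu_s)H\bar v$. Eliminating $F^n$ by (2.5) gives

$$\begin{aligned}2\big(L^n_t(z_t)-L^n_s(z_s)\big)\ge\ &\lambda_t\|u_t\|^2+\lambda_s\|u_s\|^2-2\lambda_t\langle u_s\mid Hu_t\rangle+2(\lambda_t-\lambda_s)\langle u_s\mid H\bar u\rangle\\&+\mu_t\|v_t\|^2+\mu_s\|v_s\|^2-2\mu_s\langle Hv_s\mid v_t\rangle-2(\mu_t-\mu_s)\langle H\bar v\mid v_t\rangle.\end{aligned}$$

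By (3.2), $2(L_t(z_t)-L_s(z_s))=(\lambda_t-\lambda_s)\|\bar u\|^2-(\mu_t-\mu_s)\|\bar v\|^2$. Subtracting this identity yields (3.3). ∎

**Lemma 3.2.** *Let $s\in\Omega$.*

*(a) Suppose that, for every choice of (3.1), $\varepsilon^n_s\to0$ and $(u^n_s,v^n_s)\to(\bar u,\bar v)$ strongly. Then $L^n\xrightarrow{M-e/h}L$.*

*(b) If $L^n_s\to L_s$ pointwise, then $DL^n_s(z)\to DL_s(z)$ weakly for every $z$. In particular, $(u^n_s,v^n_s)$ is bounded and tends weakly to $(\bar u,\bar v)$.*

*Proof.* (a) Relation (2.4), written for $F^n$ at $z_s$, provides elements of $\partial F^n$ which converge strongly to (3.1). The corresponding values of $F^n$ converge to $F(\bar\xi,\bar v)$ by (2.5). Apply Theorem 2.2 (a).

(b) Let $u^n$ and $u$ be the derivatives in $x$ of $L^n_s$ and $L_s$ at $(x,y^*)$. For $h\in X$ and $\tau>0$, convexity gives

$$\limsup_n\langle u^n\mid h\rangle\le\frac{L_s(x+\tau h,y^*)-L_s(x,y^*)}{\tau}.$$

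Let $\tau\downarrow0$, and then replace $h$ by $-h$. This shows that $\langle u^n\mid h\rangle\to\langle u\mid h\rangle$. The second variable is treated in the same way, by concavity. ∎

**Theorem 3.3.** *Let $s,t\in\Omega$ satisfy $\lambda_t<\lambda_s$ and $\mu_t>\mu_s$. The following are equivalent:*

*(i) $L^n\xrightarrow{M-e/h}L$;*

*(ii) $\liminf_nL^n_s\ge L_s$ and $\limsup_nL^n_t\le L_t$ at every point of $X\times Y^*$.*

*Proof.* Theorem 2.2 (b) shows that (i) implies (ii). Assume (ii) and fix (3.1). The four distances on the right of (3.3) have positive coefficients. Hence $\varepsilon^n_s\le\varepsilon^n_t$, so both sequences tend to $0$, and so do the four distances. Lemma 2.1 gives $u^n_s\to\bar u$ and $v^n_t\to\bar v$, and then $v^n_s\to\bar v$. Lemma 3.2 (a) concludes the proof. ∎

**Corollary 3.4.** *Let $0<r<r'$. Then $L^n\xrightarrow{M-e/h}L$ if and only if, for every $y^*\in Y^*$,*

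$$L^n_r(\cdot,y^*)\xrightarrow{M}L_r(\cdot,y^*)\quad\text{and}\quad L^n_{r'}(\cdot,y^*)\xrightarrow{M}L_{r'}(\cdot,y^*).$$

*If $Y$ is infinite-dimensional, one value of $r$ is not enough.*

*Proof.* Necessity is part of [2, Theorem 4.2]. By (2.3), $L_{\lambda,r}(\cdot,y^*)$ is the Moreau–Yosida approximate of index $\lambda$ of the closed proper convex function $L_r(\cdot,y^*)$. Mosco convergence of such functions implies pointwise convergence of their approximates [1, Theorem 3.26]. So Theorem 3.3 applies with $s=(2,r)$ and $t=(1,r')$.

An infinite-dimensional reflexive space $Y$ contains a weakly null sequence of unit vectors $f_n$. Take $L=0$ and

$$L^n(x,y^*)=\langle y^*\mid f_n\rangle-\frac r2,\qquad\text{so that}\qquad L^n_\mu=L^n_{\lambda,\mu}=\langle y^*\mid f_n\rangle+\frac{\mu-r}2.\tag{3.4}$$

These functions are constant in $x$, and they tend to $0$ exactly when $\mu=r$. ∎

## 4. CURVES OF PARAMETERS WHICH ARE NOT DETERMINING

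**Definition 4.1.** *A coordinate line is a horizontal or vertical line. A curve is the graph $\{\mu=\varphi(\lambda)\}$ of an increasing homeomorphism $\varphi:I\to J$ between nonempty open intervals of $(0,\infty)$. We write $\psi$ for the inverse of $\varphi$. The curve is of order $m$, where $1<m<\infty$, if the powers $\varphi^{1-m}$ and $\psi^{1-m}$ are both convex.*

Thus order 2 means that $1/\varphi$ and $1/\psi$ are convex. Straight lines of positive slope are of order 2, and so are the curves $\mu=c\lambda^\alpha$ with $c,\alpha>0$.

**Lemma 4.2.** *A curve is of order $m$ if and only if $\varphi$ has a positive, locally Lipschitz derivative and*

$$-\frac m\lambda\le\frac{\varphi''(\lambda)}{\varphi'(\lambda)}\le m\,\frac{\varphi'(\lambda)}{\varphi(\lambda)}\qquad\text{for almost every }\lambda\in I.\tag{4.1}$$

*Proof.* Let the curve be of order $m$. The function $\varphi^{1-m}$ is convex and strictly decreasing on an open interval. Hence $\varphi$ is locally Lipschitz, its right derivative $\varphi'_+$ is finite and positive, and $\varphi'_+/\varphi^m$ is nonincreasing. The right derivative of $\psi^{1-m}$ at $\varphi(\lambda)$ is $(1-m)/(\lambda^m\varphi'_+(\lambda))$, so $\lambda^m\varphi_+'$ is nondecreasing. For $\lambda<\lambda'$ these two monotonicity properties read

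$$-m\log\frac{\lambda'}{\lambda}\le\log\frac{\varphi'_+(\lambda')}{\varphi'_+(\lambda)}\le m\log\frac{\varphi(\lambda')}{\varphi(\lambda)}.$$

Thus $\varphi'_+$ is locally Lipschitz, $\varphi$ is $C^1$, and (4.1) holds. Conversely, (4.1) gives the two monotonicity properties, which imply the convexity of the two powers. ∎

**Proposition 4.3.**

*(a) If $X$ and $Y$ are infinite-dimensional, no subset of a coordinate line or of a curve of order 2 is determining.*

*(b) If $X=Y^*=\ell^p$ and $1<m<p<\infty$, no relatively compact subset of a curve of order $m$ is determining.*

*Proof.* Horizontal lines are excluded by (3.4) and Theorem 2.2 (b). For the line $\lambda=\lambda_0$, use in the same way $L^n=\langle e_n\mid x\rangle+\lambda_0/2$, with weakly null unit vectors $e_n\in X^*$. We treat the curves of (a) and (b) together, putting $m=2$ in case (a).

*Step 1. Reduction to one real variable.* We choose $\bar u,e_n\in X^*$ and $\bar v,f_n\in Y$, with $e_n,f_n$ nonzero and weakly null, such that

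$$\tfrac12\|\bar u+\tau e_n\|^2-\tfrac12\|\bar u\|^2=\tfrac12\|\bar v+\tau f_n\|^2-\tfrac12\|\bar v\|^2=\gamma(\tau)\qquad(\tau\in\mathbf R,\ n\ge1).$$

In case (a), take $\bar u=0$, $\bar v=0$ and unit vectors $e_n,f_n$. Then $\gamma(\tau)=\tau^2/2$. In case (b), $X^*=Y=\ell^q$ with $1/p+1/q=1$. Let $e_0,e_1,\dots$ be the canonical basis, and take $\bar u=\bar v=e_0$ and $f_n=e_n$. Then

$$\gamma(\tau)=\tfrac12\big((1+|\tau|^q)^{2/q}-1\big).$$

In both cases $\gamma$ is convex, $C^1$ and superlinear. It is smooth, with $\gamma'>0$, on $(0,\infty)$.

Let $\theta,\omega$ be closed proper convex functions on $\mathbf R$. Define $\theta_n$ on $X^*$ and $\omega_n$ on $Y$ by

$$\theta_n(\bar u+\tau e_n)=\theta(\tau),\qquad\omega_n(\bar v+\tau f_n)=\omega(\tau),$$

with the value $+\infty$ off these lines. Put $F^n(x,y)=\theta_n^*(x)+\omega_n(y)$. Let $F(x,y)=\langle\bar u\mid x\rangle$ if $y=\bar v$, and $F(x,y)=+\infty$ otherwise.

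The Moreau–Yosida approximate of $\theta_n^*$ is $(\theta_n+\frac\lambda2\|\cdot\|^2)^*$. So (2.3) gives

$$(L^n_{\lambda,\mu}-L_{\lambda,\mu})(x,y^*)=(\theta+\lambda\gamma)^*(\langle e_n\mid x\rangle)-(\omega+\mu\gamma)^*(\langle y^*\mid f_n\rangle).$$

Both conjugates are finite on $\mathbf R$, hence continuous. Therefore, at every point,

$$L^n_{\lambda,\mu}-L_{\lambda,\mu}\to V(\mu)-U(\lambda),\qquad U(\lambda)=\min(\theta+\lambda\gamma),\quad V(\mu)=\min(\omega+\mu\gamma).\tag{4.2}$$

It now suffices to find $\theta,\omega$ such that $U$ is not constant and $U=V\circ\varphi$ on $I$. The limit in (4.2) then vanishes on the curve but not on all of $\Omega$, and Theorem 2.2 (b) excludes Mosco epi/hypo-convergence.

*Step 2. Factorization of $\varphi'$.* In case (b), first replace the curve by its intersection with a square $(\alpha,\beta)^2$, $0<\alpha<\beta<\infty$, which meets the curve and contains the given subset.

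Write $\varphi''/\varphi'=w^+-w^-$, with positive and negative parts. For $\lambda_0\in I$ and $\delta>0$ define

$$g(\lambda)=\delta\exp\Big(-\int_{\lambda_0}^\lambda w^-\Big),\qquad h(\varphi(\lambda))=\frac{g(\lambda)}{\varphi'(\lambda)}.$$

These functions are positive and locally Lipschitz on $I$ and $J$, and $(\log h)'\circ\varphi=-w^+/\varphi'$ almost everywhere. By (4.1),

$$-\frac m\lambda\le(\log g)'(\lambda)\le0,\qquad-\frac m\mu\le(\log h)'(\mu)\le0\qquad\text{a.e.}\tag{4.3}$$

We can choose $\delta$ so that

$$0\le\frac{\gamma(\tau)\gamma''(\tau)}{\gamma'(\tau)^2}\le\frac1m\qquad\text{whenever }\tau>0\text{ and }\gamma(\tau)\in g(I)\cup h(J).\tag{4.4}$$

Indeed, in case (a) the quotient equals $1/2$. In case (b) we have $\gamma\sim\tau^q/q$, $\gamma'\sim\tau^{q-1}$ and $\gamma''\sim(q-1)\tau^{q-2}$ as $\tau\downarrow0$. So the quotient tends to $1/p<1/m$. Since $I,J\subset(\alpha,\beta)$, (4.3) shows that $g$ and $h$ are bounded. They are proportional to $\delta$, so (4.4) holds for small $\delta$.

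*Step 3. Construction of $\theta$ and $\omega$.* Define $\tau(\lambda)>0$ by $\gamma(\tau(\lambda))=g(\lambda)$. This function is locally Lipschitz and nonincreasing. By (4.3) and (4.4),

$$\frac d{d\lambda}\log\big(\lambda\gamma'(\tau(\lambda))\big)=\frac1\lambda+\frac{\gamma\gamma''}{\gamma'^2}(\tau(\lambda))\,(\log g)'(\lambda)\ge0\qquad\text{a.e.}$$

Hence the points $\big(\tau(\lambda),-\lambda\gamma'(\tau(\lambda))\big)$, $\lambda\in I$, form a monotone subset of $\mathbf R^2$. Every such set lies in the graph of $\partial\theta$ for some closed proper convex function $\theta$ on $\mathbf R$ [14, Section 24].

For this $\theta$, the point $\tau(\lambda)$ minimizes $\theta+\lambda\gamma$. So $g(\lambda)=\gamma(\tau(\lambda))$ is a supergradient at $\lambda$ of the concave function $U$. As $g$ is continuous, $U'=g>0$ on $I$. In the same way we obtain $\omega$ with $V'=h$ on $J$. Then $U-V\circ\varphi$ is constant on $I$, and adding a constant to $\theta$ makes it zero. ∎

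## 5. STRUCTURE OF THE SETS WHICH ARE NOT DETERMINING

Throughout this section $S$ is nonempty and is not determining for $(X,Y)$. We fix $L^n,L$ such that $L^n_s\to L_s$ pointwise for every $s\in S$, while Mosco epi/hypo-convergence fails.

### 5.1. Passage to the limit

Fix $s_0\in S$. By Lemma 3.2 (a), we can choose (3.1) so that $(u^n_{s_0},v^n_{s_0})$ does not tend strongly to $(\bar u,\bar v)$. Let $\mathcal U$ be a free ultrafilter on $\mathbf N$ such that

$$\lim\nolimits_{\mathcal U}\big(\|u^n_{s_0}-\bar u\|+\|v^n_{s_0}-\bar v\|\big)>0.$$

For each $t\in\Omega$, the sequences $u^n_t$, $v^n_t$, $\varepsilon^n_t$ are bounded. For $t=s_0$ this follows from Lemma 3.2 (b) and $\varepsilon^n_{s_0}\to0$. For general $t$, add the inequalities (3.3) for $(s_0,t)$ and $(t,s_0)$. Every distance involving $u^n_t$ equals $\|u^n_t\|^2+O(1+\|u^n_t\|)$, and likewise for $v^n_t$. We obtain

$$2\lambda_t\|u^n_t\|^2+2\mu_t\|v^n_t\|^2\le C_t\,(1+\|u^n_t\|+\|v^n_t\|).$$

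This bounds $u^n_t$ and $v^n_t$. The same two inequalities, taken separately, then bound $\varepsilon^n_t$.

We may therefore define the following limits along $\mathcal U$:

$$\begin{gathered}\varepsilon_s=\lim\varepsilon^n_s,\qquad P_s=\lim B(u^n_s,\bar u),\qquad Q_s=\lim B(v^n_s,\bar v),\\ P_{st}=\lim B(u^n_s,u^n_t),\qquad Q_{st}=\lim B(v^n_s,v^n_t).\end{gathered}$$

For all $s,t\in\Omega$, (3.3) becomes

$$2(\varepsilon_t-\varepsilon_s)\ge\lambda_tP_{st}+\mu_sQ_{ts}-(\lambda_t-\lambda_s)P_s+(\mu_t-\mu_s)Q_t.\tag{5.1}$$

Lemma 2.1 also holds along $\mathcal U$, because the $\mathcal U$-limits of finitely many bounded real sequences are limits along a common subsequence. Hence $P_{s_0}+Q_{s_0}>0$. Moreover, if $P_s=0$ then $u^n_s\to\bar u$ strongly along $\mathcal U$. By the continuity of $H$ and Lemma 2.1,

$$\text{if }P_s=0,\text{ then for every }t:\qquad P_{ts}=P_t,\quad\text{and}\quad P_{st}=0\Rightarrow P_t=0.\tag{5.2}$$

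The same holds for $Q$. Finally put

$$Z=\{s\in\Omega:\varepsilon_s=0\}\supset S.$$

**Proposition 5.1.** *Either $Z$ lies in a coordinate line, or $Z$ is a curve, closed in $\Omega$, on which $P_s>0$ and $Q_s>0$. In the second case, the slope $k_{st}=(\mu_t-\mu_s)/(\lambda_t-\lambda_s)$ satisfies*

$$\frac{P_t}{Q_s}\le k_{st}\le\frac{P_s}{Q_t}\qquad(s,t\in Z,\ \lambda_s<\lambda_t).\tag{5.3}$$

*Proof.* Let $s,t\in Z$. From (5.1), written for $(s,t)$ and for $(t,s)$, and from (5.2), we obtain

$$P_s=0\ \Longrightarrow\ \lambda_tP_t\le(\mu_t-\mu_s)Q_s\ \text{ and }\ \lambda_tP_{st}\le(\mu_s-\mu_t)Q_t,\tag{5.4}$$

$$Q_s=0\ \Longrightarrow\ \mu_tQ_t\le(\lambda_t-\lambda_s)P_s\ \text{ and }\ \mu_tQ_{st}\le(\lambda_s-\lambda_t)P_t.\tag{5.5}$$

Taking $t=s_0$ shows that $P_s$ and $Q_s$ never vanish together on $Z$.

Suppose that $P_s=0$ for some $s\in Z$, and let $t\in Z$. The first inequality of (5.4) gives $\mu_t\ge\mu_s$. The second then gives $P_{st}=0$, so $P_t=0$. Exchanging $s$ and $t$, we find $\mu_t=\mu_s$. Thus $Z$ lies in a horizontal line. Likewise, by (5.5), $Z$ lies in a vertical line if $Q_s=0$ for some $s\in Z$.

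Suppose now that $P$ and $Q$ are positive on $Z$. By (5.1),

$$(\mu_t-\mu_s)Q_t\le(\lambda_t-\lambda_s)P_s\qquad(s,t\in Z).$$

It follows that $\lambda_s<\lambda_t$ if and only if $\mu_s<\mu_t$, and that (5.3) holds. So $Z$ is the graph of a strictly increasing bijection $\varphi$ between its projections $I$ and $J$.

Taking $\mu_t=\mu_s$ in (5.1) shows that $\varepsilon$ is convex and nonincreasing in $\lambda$. Taking $\lambda_t=\lambda_s$ shows that it is concave and nondecreasing in $\mu$. Being continuous and monotone in each variable, $\varepsilon$ is continuous on $\Omega$. Hence $Z$ is closed in $\Omega$.

If $(\lambda_0,\mu_0)\in Z$, then $\mu_0$ is the only zero of $\varepsilon(\lambda_0,\cdot)$, so $\varepsilon(\lambda_0,\mu_0/2)<0<\varepsilon(\lambda_0,2\mu_0)$. These signs persist for $\lambda$ near $\lambda_0$, so $I$ is open. If $\lambda_1<\lambda<\lambda_2$ with $\lambda_1,\lambda_2\in I$, then

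$$\varepsilon(\lambda,\varphi(\lambda_1))\le0\le\varepsilon(\lambda,\varphi(\lambda_2)),$$

so $\lambda\in I$. Thus $I$ is an open interval, and so is $J$ by the same argument. Hence $\varphi$ is a homeomorphism. ∎

### 5.2. The order of the curve

**Lemma 5.2.** *Let $1<p<\infty$, $1/p+1/q=1$, and*

$$b_p(a,a')=a+(q-1)a'-q\,a^{1/q}a'^{\,1/p}\qquad(a,a'\ge0).$$

*Let $C\subset Z$ be a curve such that $P_{st}\ge b_p(P_s,P_t)$ and $Q_{st}\ge b_p(Q_s,Q_t)$ for all $s,t\in C$. Then $C$ is of order $p$.*

*Proof.* By Proposition 5.1, $P$ and $Q$ are positive on $C$. For $\rho,\sigma>0$, Young's inequality gives

$$q\sigma a^{1/q}a'^{\,1/p}=q(\rho a)^{1/q}(\sigma^p\rho^{1-p}a')^{1/p}\le\rho a+(q-1)\sigma^p\rho^{1-p}a'.$$

Equivalently,

$$\sigma b_p(a,a')+(\rho-\sigma)a\ge(q-1)\sigma^pa'\,(\sigma^{1-p}-\rho^{1-p}).$$

Use this in (5.1) with $(a,a',\rho,\sigma)=(Q_t,Q_s,\mu_t,\mu_s)$, discarding the term $\lambda_tP_{st}\ge0$. Use it again with $(P_s,P_t,\lambda_s,\lambda_t)$, discarding $\mu_sQ_{ts}\ge0$. For all $s,t\in C$ we obtain

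$$\mu_t^{1-p}\ge\mu_s^{1-p}-\frac{(p-1)P_s}{\mu_s^pQ_s}(\lambda_t-\lambda_s),\qquad\lambda_s^{1-p}\ge\lambda_t^{1-p}-\frac{(p-1)Q_t}{\lambda_t^pP_t}(\mu_s-\mu_t).$$

Thus $\varphi^{1-p}$ and $\psi^{1-p}$ have a supporting line from below at every point, and they are convex. ∎

**Proposition 5.3.** *Suppose that $S$ lies in no coordinate line.*

*(a) If $X$ and $Y$ are Hilbert spaces, $S$ lies in a curve of order 2.*

*(b) If $X=Y^*=\ell^p$, $2\le p<\infty$, and $S$ is a curve, then $S$ is of order $p$.*

*(c) If $S$ is relatively compact, it lies in the graph of a function $\mathbf R\to\mathbf R$ with positive Lipschitz derivative.*

*Proof.* We are in the second case of Proposition 5.1.

(a) The triangle inequality gives $P_{st}\ge(\sqrt{P_s}-\sqrt{P_t})^2=b_2(P_s,P_t)$, and similarly for $Q$. Apply Lemma 5.2 to $C=Z$.

For (b) and (c), note that $u^n_s\to\bar u$ weakly when $s\in S$, by Lemma 3.2 (b). Hence

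$$\lim\nolimits_{\mathcal U}\|u^n_s\|^2=\|\bar u\|^2+P_s\qquad(s\in S),\tag{5.6}$$

and similarly for $v$ and $Q$.

(b) Here $X^*=Y=\ell^q$ with $1<q\le2$. If $w_n$ is weakly null in $\ell^q$, then $\|\bar u+w_n\|^q-\|w_n\|^q\to\|\bar u\|^q$. This is clear for finitely supported $\bar u$, and follows in general by approximation. With $c=\|\bar u\|^q$ and $\kappa=2/q\ge1$, we therefore have

$$\lim\nolimits_{\mathcal U}\|\bar u+w_n\|^2-\|\bar u\|^2=\nu\big(\lim\nolimits_{\mathcal U}\|w_n\|\big)^q,\qquad\nu(\tau)=\big((c+\tau^q)^\kappa-c^\kappa\big)^{1/q}.\tag{5.7}$$

The function $\nu$ is increasing and convex on $[0,\infty)$. Indeed, for $\tau>0$,

$$\frac{\tau\nu'(\tau)}{\nu(\tau)}=\kappa\,\frac{1-\rho}{1-\rho^\kappa},\qquad\rho=\frac c{c+\tau^q}.$$

By convexity of $\rho\mapsto\rho^\kappa$, this quotient is at least 1 and is nondecreasing in $\tau$. So $\nu(\tau)/\tau$ is nondecreasing, and $\nu'$ is a product of two positive nondecreasing functions.

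Let $s,t\in S$, $0<\vartheta<1$, and $\tilde u^n=(1-\vartheta)u^n_t+\vartheta u^n_s$. By (5.6), (5.7) and the properties of $\nu$,

$$\lim\nolimits_{\mathcal U}\|\tilde u^n\|^2-\|\bar u\|^2\le\big((1-\vartheta)P_t^{1/q}+\vartheta P_s^{1/q}\big)^q.$$

Convexity of the squared norm gives

$$B(u^n_s,u^n_t)\ge\|u^n_s\|^2-\|u^n_t\|^2-\frac{\|\tilde u^n\|^2-\|u^n_t\|^2}\vartheta.$$

Pass to the limit along $\mathcal U$, and then let $\vartheta\downarrow0$. This yields

$$P_{st}\ge P_s-P_t-qP_t^{1/p}\big(P_s^{1/q}-P_t^{1/q}\big)=b_p(P_s,P_t).$$

The same holds for $Q$. Apply Lemma 5.2 to $C=S$.

(c) The closure $\overline S$ is a compact subset of the curve $Z$. Choose $a,b\in Z$ strictly to the left and strictly to the right of $\overline S$. For $s\in S$, the slopes $k_{as}$ and $k_{sb}$ stay between two positive constants. By (5.3),

$$k_{sb}Q_b\le P_s\le k_{as}Q_a,\qquad P_b/k_{sb}\le Q_s\le P_a/k_{as}.$$

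So $P_s$ and $Q_s$ stay between two positive constants on $S$. By (5.3), so does $k_{st}$ for distinct $s,t\in S$.

By (2.2) and (5.6), there is $c_1>0$ such that $P_{st}\ge c_1(P_t-P_s)^2$ and $Q_{st}\ge c_1(Q_t-Q_s)^2$ on $S$. Adding (5.1) for $(s,t)$ and $(t,s)$ gives, with $c_2>0$,

$$c_2\big[(P_t-P_s)^2+(Q_t-Q_s)^2\big]\le|\lambda_t-\lambda_s|\,|P_t-P_s|+|\mu_t-\mu_s|\,|Q_t-Q_s|.$$

Thus $P_s$ and $Q_s$ are Lipschitz functions of $\lambda_s$ on $S$. Put $d_s=P_s/Q_s$. From (5.3) we get, for $s,t\in S$,

$$|d_t-d_s|\le C|\lambda_t-\lambda_s|,\qquad|\mu_t-\mu_s-d_s(\lambda_t-\lambda_s)|\le C|\lambda_t-\lambda_s|^2.\tag{5.8}$$

The function $d$ and these estimates extend by continuity to $\overline S$. Let $E$ be the projection of $\overline S$ on the $\lambda$-axis. Whitney's extension theorem ([16], [15, Chapter VI]) states that data satisfying (5.8) on a compact set are the values and derivatives of a function $\chi:\mathbf R\to\mathbf R$ with Lipschitz derivative. So $\chi(\lambda_s)=\mu_s$ and $\chi'(\lambda_s)=d_s$ for $s\in\overline S$.

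It remains to make $\chi'$ positive. It is bounded below on $E$ by a positive constant. Being Lipschitz, it is positive on all but finitely many bounded components of $\mathbf R\setminus E$. If $(\alpha,\beta)$ is an exceptional component, then $\chi'(\alpha)$, $\chi'(\beta)$ and $\chi(\beta)-\chi(\alpha)$ are positive. Replace $\chi'$ there by a positive Lipschitz function with the same end values and the same integral. Finally, continue $\chi$ by its tangent lines outside $[\min E,\max E]$. ∎

## 6. CHARACTERIZATION OF THE DETERMINING SETS. THE CASE OF THE DIAGONAL

Sections 4 and 5 together give the main result. All pairs $(X,Y)$ are understood to satisfy (2.1).

**Theorem 6.1.**

*(a) For an arbitrary set $S\subset\Omega$, the following are equivalent:*

- *(i) $S$ is determining for every pair of Hilbert spaces;*
- *(ii) $S$ is determining for at least one pair of infinite-dimensional spaces;*
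- *(iii) $S$ lies in no coordinate line and in no curve of order 2.*

*(b) For a relatively compact set $S\subset\Omega$, the following are equivalent:*

- *(i) $S$ is determining for every pair $(X,Y)$;*
- *(ii) $S$ is determining for $X=Y^*=\ell^p$ for every $p\in[2,\infty)$;*
- *(iii) $S$ lies in no coordinate line and in no graph of a function $\mathbf R\to\mathbf R$ with positive Lipschitz derivative.*

*(c) Let $S$ be a relatively compact curve, and let $m(S)$ be the infimum of its orders, with $m(S)=\infty$ if it has none. Let $X=Y^*=\ell^p$, $2\le p<\infty$. Then $S$ is determining if $p<m(S)$, and is not determining if $p>m(S)$.*

*Proof.* The empty set is not determining and lies in a line, so assume $S\neq\emptyset$.

(a) The implication (i) ⇒ (ii) is trivial. Proposition 4.3 (a) gives (ii) ⇒ (iii), and Proposition 5.3 (a) gives (iii) ⇒ (i).

(b) Again (i) ⇒ (ii) is trivial, and Proposition 5.3 (c) gives (iii) ⇒ (i). Suppose that (iii) fails. If $S$ lies in a coordinate line, (ii) fails by Proposition 4.3 (a). Otherwise $S$ lies in the graph of a function $\varphi$ with positive Lipschitz derivative. Choose a compact interval in $(0,\infty)$ on which $\varphi>0$ and whose interior contains the abscissae of $S$. On this interval (4.1) holds for some $m>2$. By Lemma 4.2 and Proposition 4.3 (b), $S$ is not determining for any $p>m$.

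(c) Use Proposition 5.3 (b) when $p<m(S)$, and Proposition 4.3 (b) when $p>m(S)$. ∎

Call $S$ a *chain* if $(\lambda_t-\lambda_s)(\mu_t-\mu_s)>0$ for all distinct $s,t\in S$.

**Corollary 6.2.**

*(a) A set which is not a chain and lies in no coordinate line is determining for every pair $(X,Y)$. No other finite set is determining for every pair.*

*(b) If $X$ and $Y$ are infinite-dimensional, $\{s,t\}$ is determining if and only if $(\lambda_t-\lambda_s)(\mu_t-\mu_s)<0$.*

*(c) Let $X,Y$ be infinite-dimensional Hilbert spaces. A chain of three points $(\lambda_i,\mu_i)$, with $\lambda_1<\lambda_2<\lambda_3$ and consecutive slopes $k_{12},k_{23}$, fails to be determining if and only if*

$$\frac{\lambda_1}{\lambda_3}\le\frac{k_{23}}{k_{12}}\le\frac{\mu_3}{\mu_1}.\tag{6.1}$$

*Proof.* (a) The first assertion follows from Proposition 5.1. A finite chain can be interpolated by a function with positive Lipschitz derivative, so the second follows from Theorem 6.1 (b).

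(b) Sufficiency is Theorem 3.3. If the product is nonnegative, the two points lie on a coordinate line or on a straight line of positive slope, and Proposition 4.3 (a) applies.

(c) The right and left inequalities in (6.1) are the convexity inequalities for $1/\varphi$ and $1/\psi$ at the three points. Hence they hold if the points lie on a curve of order 2.

Conversely, assume (6.1), and let $\varphi$ be the fractional linear map with $\varphi(\lambda_i)=\mu_i$. As a homeomorphism of the projective line, it maps $[\lambda_1,\lambda_3]$ onto $[\mu_1,\mu_3]$. It therefore defines a curve over a slightly larger open interval. The functions $1/\varphi$ and $1/\psi$ are fractional linear and have no pole on their intervals. So each is strictly convex, affine or strictly concave, and (6.1) excludes the last possibility. The curve is of order 2, and Theorem 6.1 (a) concludes the proof. ∎

For instance, $\{(1,1),(2,5),(3,6)\}$ is determining in Hilbert spaces, but not in $\ell^p$ for large $p$. The set $\{(1,1),(2,4),(3,5)\}$ is determining for no pair of infinite-dimensional spaces.

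The diagonal is a curve of order 2. So question (5.12) of [2] has a negative answer in every pair of infinite-dimensional spaces. The next example shows that a normalization at a common saddle point does not repair the statement.

**Proposition 6.3.** *Let $X=Y=\ell^2$, with coordinates indexed from 0. For $n\ge1$ put*

$$L^n(x,y^*)=x_0^2+(x_n-x_0)^2-(y_n^*-x_0)^2,\qquad L(x,y^*)=x_0^2.$$

*These are continuous convex-concave quadratic forms, with saddle point $(0,0)$ and saddle value $0$. One has $L^n_{\lambda,\mu}\to L_{\lambda,\mu}$ pointwise if and only if $\lambda=\mu$. In particular, $L^n$ does not Mosco epi/hypo-converge to $L$.*

*Proof.* The first assertion follows from $L^n=(x_n-x_0)^2+2x_0y^*_n-(y^*_n)^2$. In (1.2), optimizing over all coordinates except $\xi_0$ gives

$$L^n_{\lambda,\mu}(x,y^*)=\min_{\xi_0\in\mathbf R}\Big\{\xi_0^2+\frac{(x_n-\xi_0)^2}{1+2\lambda}-\frac{(y^*_n-\xi_0)^2}{1+2\mu}+\frac{(x_0-\xi_0)^2}{2\lambda}\Big\}.$$

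Since $x_n\to0$ and $y^*_n\to0$, this tends to

$$\frac{c\,x_0^2}{1+2\lambda c},\qquad\text{where }c=1+\frac1{1+2\lambda}-\frac1{1+2\mu}>0.$$

On the other hand, $L_{\lambda,\mu}=x_0^2/(1+2\lambda)$. The two functions agree exactly when $c=1$, that is, when $\lambda=\mu$. ∎

**Comments**

(1) If $DL_{\lambda,\lambda}=(u,-v)$, then $(u,v)$ is the Yosida approximate $A_\lambda$ of the maximal monotone operator attached to $L$. In Proposition 6.3, Lemma 3.2 (b) shows that $A^n_\lambda\to A_\lambda$ weakly at every point, for every $\lambda$. By Lemma 3.2 (a), there is no $\lambda$ for which the convergence is strong at every point. So property (5.13) of [2] fails as well.

(2) The finite-dimensional cases are simpler. If $\dim Y<\infty=\dim X$, then in Section 5 we have $Q_s=0$ on $S$, by Lemma 3.2 (b). The proof of Proposition 5.1, together with the example at the start of the proof of Proposition 4.3, shows that the non-determining sets are exactly the subsets of vertical lines. If $\dim X<\infty=\dim Y$, they are the subsets of horizontal lines. If both dimensions are finite, every nonempty set is determining, by Lemma 3.2.

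(3) We have not decided the case $p=m(S)>2$ of Theorem 6.1 (c). Nor have we characterized, without relative compactness, the sets which are determining for every pair. Part (a) has no such restriction.

For a set $S$ lying in no coordinate line, the results can be displayed as follows.

$$\begin{array}{ccccc}
S\text{ is not a chain}&\overset{\text{Cor. 6.2}}{\Longrightarrow}&\begin{array}{c}S\text{ is determining}\\\text{for every pair}\end{array}&\Longrightarrow&\begin{array}{c}S\text{ is determining}\\\text{for all Hilbert spaces}\end{array}\\[3mm]
&&\Updownarrow\ \substack{\text{Thm. 6.1 b}\\ (S\text{ relatively compact})}&&\Updownarrow\ \scriptstyle\text{Thm. 6.1 a}\\[3mm]
&&\begin{array}{c}S\text{ lies in no }C^{1,1}\text{ graph}\\\text{over }\mathbf R\text{ of positive slope}\end{array}&&\begin{array}{c}S\text{ lies in no curve with}\\1/\varphi\text{ and }1/\varphi^{-1}\text{ convex}\end{array}
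\end{array}$$
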